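# Accuracy in the Argument for Black Box Convex Minimization

Claude

*Autonomous unpublished manuscript*

Cutting plane algorithms can certify that the value of a convex function is nearly optimal, but in general they cannot certify that a point is near a minimizer. We determine when the second task is possible and what it costs. Consider the functions whose Hessians lie in an arbitrary convex cone $\mathcal K$ of positive definite matrices, with derivatives read to finite precision. Up to a factor polynomial in the dimension, the number of oracle calls needed to locate the minimizer within distance $\delta$ is $\ln(\Gamma/\delta)$, where $\Gamma=\sup_{H,G\in\mathcal K}\|(H+G)^{-1}H\|$. The upper bound comes from a deterministic variant of the ellipsoid method and needs no growth condition and no rationality of the data. The lower bound holds for randomized algorithms and quadratic objectives. We also show that $\Gamma$ is finite exactly when $\mathcal K$ lies in a polyhedral cone of positive semidefinite matrices.

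*Key words:* convex minimization; accuracy in the argument; oracle complexity; ellipsoid method; condition numbers

*MSC subject classification:* Primary: 90C25, 90C60; secondary: 52A20, 15A12

## 1. Introduction.

Let $F$ be a convex function on $\mathbb R^n$, $n\ge2$, whose minimizer $x_*$ lies in the unit Euclidean ball. Given $\delta\in(0,1/4]$, we want a point $\hat x$ with

$$|\hat x-x_*|\le\delta.\tag{1}$$

Nemirovski, Onn, and Rothblum [10] showed how a cutting plane algorithm can certify a small residual $F(\hat x)-F(x_*)$. They regard (1) as the more natural requirement, but prove that no algorithm can guarantee it, even for smooth convex functions of two variables. They add that the explicit online bounds on $|\hat x-x_*|$ known to them all derive from bounds on the residual. This leaves the question of which a priori information on $F$ makes (1) attainable, and at what price.

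We answer it in the following setting.

- The a priori information is a *cone* $\mathcal K$, meaning a nonempty set of symmetric positive definite matrices that is closed under sums and positive multiples. The family $\mathcal F(\mathcal K)$ consists of the $C^2$ functions with all Hessians in $\mathcal K$ and with $|x_*|\le1$. Eigenvalues and their ratios need not be bounded, so in general a small residual says nothing about (1).
- The objective is given by a *sign oracle*. On input $x,u\in\mathbb R^n$ and $\tau\in\mathbb R$, it returns the sign ($-1$, $0$, or $1$) of $\langle\nabla F(x),u\rangle-\tau$. An algorithm can thus read any directional derivative to any precision, but pays for the digits it reads.

Let $N(\mathcal K,\delta)$ be the least worst-case number of calls with which a deterministic algorithm achieves (1) on all of $\mathcal F(\mathcal K)$. Let $N^{\rm rand}(\mathcal K,\delta)$ be the same quantity for randomized algorithms that succeed on each problem with probability at least $2/3$. Define

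$$\Gamma=\Gamma(\mathcal K)=\sup_{H,G\in\mathcal K}\|(H+G)^{-1}H\|\in[1,\infty].\tag{2}$$

If two quadratics with Hessians $H$ and $G$ are minimized at $y$ and $0$, their sum is minimized at $(H+G)^{-1}Hy$. So $\Gamma$ measures how far the minimizer of a sum can lie from the minimizers of its terms.

Our main result is that, *for every cone* $\mathcal K$,

$$c\Big[\ln\Gamma+n\ln\frac1\delta\Big]\le N^{\rm rand}(\mathcal K,\delta)\le N(\mathcal K,\delta)\le O(1)\,n^6\ln n\,\Big[\ln\frac1\delta+n^6\ln(n\Gamma)\Big].\tag{3}$$

Here $c$ and $O(1)$ denote positive absolute constants. Moreover, *$\Gamma$ is finite if and only if $\mathcal K$ lies in a polyhedral cone of positive semidefinite matrices.* Thus either no bounded number of calls gives accuracy $1/4$, or the minimizer can be located at a linear rate with an online error bound.

**Example.** Let $n=2$, and write the Hessian as $\begin{pmatrix}a&b\\b&d\end{pmatrix}$ with $a,d>0$. The condition $|b|<\min(a,d)$ defines a cone with finite $\Gamma$. For this cone, $O(1)\ln(1/\delta)$ calls suffice, however flat or steep $F$ is. The condition $|b|\le10^{-6}\sqrt{ad}$ also defines a cone, and each of its members is almost the identity after a diagonal scaling. Yet here $\Gamma=\infty$, and no bounded number of calls suffices.

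Two features of the setting need comment. The first is the finite precision of the oracle. The upper bound holds a fortiori for exact gradients. When $\mathcal K$ is generated by rank one matrices, we also prove a lower bound of order $\ln(\Gamma/\delta)/\ln n$, up to an additive constant, for exact derivatives of all orders. For general cones some restriction on precision is unavoidable. Indeed, a function on $\mathbb R^4$ whose Hessians all have the form $\mathrm{Diag}(H,H)$ is quadratic. Five exact gradients determine its minimizer, although $\Gamma=\infty$ for this cone.

The second feature is that, as in Nemirovski and Yudin [11], we count oracle calls only. We do not bound the auxiliary computations for an arbitrary cone, and we have not tried to optimize the powers of $n$.

The earlier results we know of that reach (1) without a growth condition rely on arithmetic structure. Hochbaum and Shanthikumar [8] treat separable objectives under constraints with an integer matrix, given access to the individual terms. Grötschel, Lovász, and Schrijver [7] and Jiang [9] find exact minimizers that are known to be rational of bounded size. The role of (1) in geometric programming is discussed by Bürgisser et al. [3].

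Finiteness of $\Gamma$ for polyhedral cones comes from the boundedness of weighted least squares solutions, due to Dikin [4], Stewart [13], Todd [14], and Ben-Tal and Teboulle [1]. Forsgren and Sporre [5] extended that boundedness to nonnegative combinations of fixed semidefinite weights. Our search for a suitable scale in Proposition 2.2 is in the spirit of the layering of Vavasis and Ye [15]. The expansion in Proposition 2.3 is a real analogue of the decomposition of Frank and Tardos [6]. We know of no earlier necessary and sufficient condition for (1), or two-sided bound such as (3).

Section 2 develops the geometry of cones with finite $\Gamma$. Section 3 presents the algorithm, and §4 the lower bounds and the classification. Section 5 gives examples. All proofs are collected in §6.

## 2. Cones of Hessians.

### 2.1. Notation and basic examples.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Inner products of matrices are Frobenius products. For a symmetric $H$ and a matrix or vector $P$, put $H[P]=\operatorname{tr}(P^THP)$.

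Let $D$ be a finite or infinite set of unit vectors spanning $\mathbb R^n$. The *ridge cone* $\mathcal K_D$ consists of the positive definite finite sums $\sum_{a\in D}w_aaa^T$ with $w_a\ge0$. Let $\chi(D)$ be the supremum of $\|A^{-1}\|$ over the nonsingular $n\times n$ matrices $A$ with rows in $D$.

**Proposition 2.1.** (i) *If all members of $\mathcal K$ have condition number at most $\kappa$, then $\Gamma\le\sqrt\kappa$.*

(ii) *One has $\Gamma(\mathcal K_D)\le\sqrt n\,\chi(D)$.*

### 2.2. Adjusting a matrix to a cone.

The next statement is the key step. It says that any matrix can be perturbed slightly so that every form $H[\cdot]$, $H\in\mathcal K$, is insensitive to further perturbations of the same size, in the sense of having a small relative derivative.

**Proposition 2.2.** *Let $\Gamma<\infty$, $K\ge1$, $1\le d\le n$, $V\in\mathbb R^{n\times d}$, and $0<\bar r<\|V\|_F$. Put $\Lambda=40n^6K\Gamma$. There exist $r\in[\bar r\Lambda^{-nd},\bar r]$ and $P\in\mathbb R^{n\times d}$ such that*

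$$\|P-V\|_F\le r,\qquad Kr\,\|HP\|_F\le H[P]\quad\forall H\in\mathcal K.\tag{4}$$

### 2.3. Test families.

A *test family* for $\mathcal K$ is a finite family $U$ of vectors $u$, each with a radius $r_u\in(0,1/(20n)]$, such that

- every unit vector is within distance $2r_u$ of some $u\in U$;
- $12n\,r_u|Hu|\le H[u]$ for all $u\in U$ and $H\in\mathcal K$.

Such a family spans $\mathbb R^n$. It defines a polyhedral cone containing $\mathcal K$, namely

$$\mathcal P(U)=\{H=H^T:\ 12n\,r_u|(Hu)_k|\le H[u]\ \ \forall u\in U,\ k\le n\}.$$

**Proposition 2.3.** (i) *If $\Gamma<\infty$, there is a test family with $\ln|U|\le O(1)n^2\ln(n\Gamma)$.*

(ii) *Let $U$ be a test family. For every $z\in\mathbb R^n$ there is a basis $u_1,\dots,u_n\in U$ such that the expansion $z=\sum_i\lambda_iu_i$ satisfies*

$$H[z]\ge\frac12\sum_i\lambda_i^2H[u_i]\ge0\quad\forall H\in\mathcal P(U).\tag{5}$$

*In particular, $\mathcal P(U)$ consists of positive semidefinite matrices.*

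## 3. Ellipsoid algorithm with adjusted cuts.

In this section $\Gamma<\infty$. The algorithm applies to any vector field $\Phi$ such that, for some $x_*$ with $|x_*|\le1$,

$$\Phi(x)=H_x(x-x_*),\qquad H_x\in\mathcal K,\qquad x\in\mathbb R^n.\tag{6}$$

For $F\in\mathcal F(\mathcal K)$, the field $\Phi=\nabla F$ satisfies (6), with $H_x$ the average of the Hessian over $[x_*,x]$. In general $\Phi$ need not be a gradient, or even continuous.

The localizers are ellipsoids $\{\bar x+B\eta:|\eta|\le1\}$. In the coordinates $\eta$, the usual cut has normal $B^T\Phi(\bar x)$. Such cuts reduce the volume, but they may do so by thinning an ellipsoid that stays long. We replace $B$ in this formula by the adjusted matrix $P$ of Proposition 2.2. The resulting cuts spare a ball of fixed radius around $x_*$, and they are available as long as the ellipsoid is not small. Since the volume cannot fall below that of the ball, the ellipsoid must become small in every direction.

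### 3.1. Preliminaries.

Fix a test family $U$ as in Proposition 2.3(i), and set

$$m=2n^3+1,\qquad\beta=\frac1{4n^2},\qquad S=n|U|^n,\qquad\theta=\frac{\beta}{4n^2(mS)^{n+1}},$$

$$K=\frac{13n}{\theta^2},\qquad\rho=\delta\,(40n^6K\Gamma)^{-n^2}.$$

Let $P$ be an $n\times n$ matrix. Each basis $u_1,\dots,u_n\in U$ gives a unique representation $P=\sum_iu_if_i^T$. Let $\mathcal L(P)$ be the set of all nonzero vectors $f_i$ arising in this way, so that $|\mathcal L(P)|\le S$. Call $\zeta\in\mathbb R^n$ *generic* for $P$ if $|\langle f,\zeta\rangle|\ge\theta|f|$ for all $f\in\mathcal L(P)$.

**Proposition 3.1.** (i) *If $\zeta$ is generic for $P$, then $H[P\zeta]\ge\frac{\theta^2}{2n}H[P]$ for all $H\in\mathcal K$.*

(ii) *There are points $\eta_1,\dots,\eta_m\in[-\beta,\beta]^n$ such that, for every $\eta\in\mathbb R^n$, the vector $\eta_j-\eta$ is generic for $P$ for all but at most $n$ indices $j$.*

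### 3.2. The algorithm.

**Algorithm 3.1**

*Initialization:* Set $\bar x=0$ and $B=2I$.

*Step:*

(i) If $\|B\|_F\le\delta$, terminate and output $\bar x$.

(ii) Apply Proposition 2.2 with $V=B$ and $\bar r=\delta$ to get $P$ and $r\in[\rho,\delta]$. Choose $\eta_1,\dots,\eta_m$ as in Proposition 3.1(ii).

(iii) For each $j$, let $g_j=P^T\Phi(\bar x+B\eta_j)$. If $g_j\ne0$, find a vector $q_j$ that has a coordinate equal to $\pm1$ and satisfies
$$\big\|q_j-g_j/\|g_j\|_\infty\big\|_\infty\le\beta.$$
If $g_j=0$, let $q_j$ be the first coordinate vector.

(iv) Select a set $J$ of $n^2+1$ indices whose vectors $q_j$ share a coordinate equal to $1$, or share a coordinate equal to $-1$. Choose
$$q\in\bigcap_{J'\subset J,\ |J'|=n}\operatorname{Conv}\{q_j:j\in J\setminus J'\}.$$

(v) Replace the localizer by the ellipsoid of least volume containing
$$\{\bar x+B\eta:\ |\eta|\le1,\ \langle q,\eta\rangle\le|q|/(2n)\},$$
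and go to the next step.

### 3.3. The main result.

**Theorem 3.1.** *Let $\Gamma<\infty$ and let $\Phi$ satisfy* (6). *Algorithm 3.1 is well defined, and every localizer contains the ball of radius $\rho$ centered at $x_*$. The algorithm outputs a point satisfying* (1) *after at most*

$$O(1)\,n^6\ln n\,\big[\ln(1/\delta)+n^6\ln(n\Gamma)\big]$$

*calls to the sign oracle for $\Phi$, all with $\tau=0$.*

The bound involves no regularity constants, so it survives passage to nonsmooth objectives with many minimizers.

**Corollary 3.1.** *Let $I\in\mathcal K$ and $\Gamma<\infty$. Let $F:\mathbb R^n\to\mathbb R$ be a pointwise limit of $C^2$ functions with Hessians in $\mathcal K$, and suppose that $F$ has a minimizer in the unit ball. Given the sign oracle for any subgradient selection $F'$, the minimizer of least norm can be located within distance $\delta$ with the number of calls in Theorem 3.1.*

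## 4. Necessity of the condition number.

### 4.1. The lower bound and the classification.

**Theorem 4.1.** *Let $\mathcal K$ be any cone. Suppose that a randomized algorithm makes at most $N$ calls to the sign oracle and achieves* (1) *with probability at least $2/3$ on every quadratic function in $\mathcal F(\mathcal K)$. Then*

$$3^N\ge\max\Big\{\frac{\sqrt\Gamma}{144\,n^3},\ \frac23\,\delta^{-n}\Big\}.$$

Theorems 3.1 and 4.1 give (3). In particular, quadratics are as hard as all of $\mathcal F(\mathcal K)$, up to a factor polynomial in $n$. The cones of finite complexity are described next.

**Theorem 4.2.** *For a cone $\mathcal K$, the following are equivalent.*

(a) *$N^{\rm rand}(\mathcal K,1/4)<\infty$.*

(b) *$N(\mathcal K,\delta)/\ln(1/\delta)$ is bounded on $(0,1/4]$.*

(c) *$\Gamma(\mathcal K)<\infty$.*

(d) *For every unit vector $u$, $\inf_{H\in\mathcal K}H[u]/|Hu|>0$.*

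(e) *$\mathcal K$ lies in a polyhedral cone of positive semidefinite matrices.*

The ratio in (d) is the cosine of the angle between $u$ and $Hu$. A lower bound uniform in $u$ amounts to a bounded condition number. The theorem says that exactly the pointwise version is needed for (1).

The reciprocal of this ratio is the norm of the $H$-orthogonal projector onto the line through $u$. So (d)$\Rightarrow$(e) is also a converse to the boundedness theorems for weighted least squares cited in §1.

### 4.2. Exact oracles.

Call an oracle *local* if its answer at $x$ is the same for any two objectives that coincide near $x$. It may, for instance, return the value and all derivatives exactly.

**Proposition 4.1.** *Suppose that a deterministic algorithm achieves* (1) *on all $C^\infty$ functions in $\mathcal F(\mathcal K_D)$ with at most $N$ calls to a local oracle. Then*

$$(8n^2)^N\ge\frac{\chi(D)}{4\delta}\ge\frac{\Gamma(\mathcal K_D)}{4\sqrt n\,\delta}.$$

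## 5. Application examples.

We use twice the estimate $\|A^{-1}\|\le n/|\det A|$ for a matrix with unit rows. It holds because the cofactors of $A$ have modulus at most one.

### 5.1. Parameter estimation.

Maximum likelihood estimation is the application offered in [10] as one where only (1) matters. In regression models with convex losses, the objective is

$$F(x)=\sum_{i=1}^Mf_i(\langle a_i,x\rangle),\qquad|a_i|=1,$$

with convex $f_i:\mathbb R\to\mathbb R$. Let $D$ consist of the $a_i$ and the coordinate vectors. Smoothing the $f_i$ and adding a small multiple of $|x|^2$ shows that Corollary 3.1 applies with $\mathcal K=\mathcal K_D$, provided that $F$ has a minimizer in the unit ball.

Suppose that the $a_i$ are independent and uniform on the sphere. In a basis from $D$, list the coordinate vectors first. Each later vector is within distance $\epsilon$ of the span of its predecessors with probability at most $O(1)\sqrt n\,\epsilon$. The product of these distances is the modulus of the determinant. A union bound over at most $(M+n)^n$ bases gives

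$$\ln\Gamma\le O(1)\,n^2\ln(M+n)$$

with probability at least $0.99$. For such a design, $n^{O(1)}\ln(M/\delta)$ calls locate the estimate, whatever the responses, losses, and weights. Only signs of derivatives of the whole sum are used, and the design need not be rational.

### 5.2. Diagonal dominance.

Positive definite diagonally dominant matrices belong to $\mathcal K_D$ for $D=\{e_i\}\cup\{(e_i\pm e_j)/\sqrt2:i<j\}$. Every basis from $D$ has determinant at least $2^{-n/2}$ in modulus, so $\ln\Gamma\le O(1)n$. Hence $n^{O(1)}\ln(1/\delta)$ calls suffice for functions with such Hessians. This covers the first cone in the example of §1.

For the second cone, take $a=1$, $b=10^{-6}\sqrt d$, and $u=e_2$. Then $H[u]/|Hu|\to0$ as $d\to0$, so condition (d) of Theorem 4.2 fails.

## 6. Proofs.

We use two classical facts.

- *Markov's inequality.* A real polynomial of degree at most $n$, bounded in modulus by $M$ on an interval of length $l$, has derivative at most $2n^2M/l$ in modulus there. Testing on unit vectors extends this to matrix polynomials.
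- If $z$ is uniform in an $n$-dimensional ball of radius $R$ and $|a|=1$, the density of $\langle a,z\rangle$ is at most $\sqrt n/R$.

### 6.1. Proof of Proposition 2.1.

(i) With $A=H+G$, we have $A^{-1}H=A^{-1/2}(A^{-1/2}HA^{-1/2})A^{1/2}$. The middle factor has norm at most one.

(ii) Write $H+G=A^TWA$ and $H=A^TW\Theta A$. Here $A$ has finitely many rows from $D$, $W$ is positive diagonal, and $\Theta$ is diagonal with entries in $[0,1]$. For every $b$, the vector $(A^TWA)^{-1}A^TWb$ is a convex combination of the vectors $A_J^{-1}b_J$, taken over the nonsingular $n\times n$ row submatrices $A_J$; see [1]. For $b=\Theta Ax$ we have $|b_J|\le\sqrt n|x|$, and (ii) follows. □

### 6.2. Proof of Proposition 2.2.

Transposing (2) gives

$$\|H(H+G)^{-1}\|\le\Gamma\qquad\forall H,G\in\mathcal K.\tag{7}$$

**Lemma 6.1.** *For $H,G\in\mathcal K$, one has $\|HG^{-1}\|\le6n^2\Gamma\operatorname{tr}(HG^{-1})$.*

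*Proof.* The matrix $T=HG^{-1}$ has positive eigenvalues, and by scaling we may assume $\operatorname{tr}T=1$. The function

$$p(t)=tT\operatorname{adj}(I+tT)=\det(I+tT)\cdot tH(G+tH)^{-1}$$

is a matrix polynomial of degree at most $n$. By (7), its norm is at most $e\Gamma$ on $[0,1]$. Markov's inequality gives $\|T\|=\|p'(0)\|\le2en^2\Gamma$. □

$1^0$. Put $\nu=nd\le n^2$ and $r_j=\bar r\Lambda^{j-\nu}$ for $0\le j\le\nu$. We show that (4) can be satisfied with one of these radii.

We may assume that $\mathcal K\cup\{0\}$ is closed. Indeed, fix $H_0\in\mathcal K$ and consider

$$\mathcal K_\epsilon=\{H+\epsilon(\operatorname{tr}H)H_0:\ H\in\operatorname{cl}\mathcal K,\ H\ne0\},\qquad\epsilon>0.$$

This is a cone of positive definite matrices, and it becomes closed on adding $0$. It lies in $\operatorname{cl}\mathcal K$, so it satisfies (7) with the same $\Gamma$. Given the result for each $\mathcal K_\epsilon$, let $\epsilon\to0$ along a sequence on which the radius is constant and $P$ converges.

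Under this assumption, the ratio $\lambda_{\min}(H)/\operatorname{tr}H$ is bounded away from zero on $\mathcal K$.

$2^0$. Suppose that (4) cannot be satisfied with any $r_j$, and put $L=10n^3K\Gamma$. For $j=0,\dots,\nu$, we construct $P_j$ and $G_j\in\mathcal K$ such that $Y_j=(V-P_j)/r_j$ has unit Frobenius norm and

$$G_j[P_j]=1,\qquad\sum_{i<j}G_i[P_j]\le2j,\qquad G_jP_j=s_jY_j\ \text{ with }\ s_j\ge\frac1{Lr_j}.\tag{8}$$

At stage $j$, let $C=\sum_{i<j}G_i$ and consider the problem

$$\max\big\{\ln\det A-A[P]:\ A\in\mathcal K,\ \|P-V\|_F\le r_j,\ C[P]\le2j\big\}.$$

For $j=0$ the last constraint is omitted. For $j\ge1$, the point $P_{j-1}$ satisfies both constraints on $P$ strictly, since $C[P_{j-1}]\le2j-1$. Feasible matrices $P$ are bounded away from zero. The objective therefore tends to $-\infty$, uniformly in $P$, as $\operatorname{tr}A$ tends to $0$ or $\infty$. Hence a maximizer $(A,P)$ exists.

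Comparing $A$ with its positive multiples and with $A+tH$, $t>0$, gives

$$A[P]=n,\qquad\operatorname{tr}(HA^{-1})\le H[P]\quad\forall H\in\mathcal K.\tag{9}$$

For fixed $A$, the matrix $P$ solves a convex problem that satisfies the Slater condition. So there are $\mu,\sigma\ge0$ with

$$GP=\sigma\,\frac{V-P}{r_j},\qquad G=A+\mu C\in\mathcal K,$$

where $\mu=0$ unless $j\ge1$ and $C[P]=2j$. Since $GP\ne0$, we have $\sigma>0$. Thus $\|V-P\|_F=r_j$ and $\|GP\|_F=\sigma$.

We first bound $\sigma$ from below. By Lemma 6.1, the relation $G\succeq A$, and (9),

$$\|HP\|_F\le\|HG^{-1}\|\,\sigma\le6n^2\Gamma\sigma\,H[P]\quad\forall H\in\mathcal K.$$

As (4) fails for $P$ and $r_j$, it follows that

$$6n^2K\Gamma\,\sigma r_j>1.\tag{10}$$

Next we bound $\mu$. If $\mu>0$, convexity of $C[\cdot]$ gives

$$1\le C[P]-C[P_{j-1}]\le2\langle CP,P-P_{j-1}\rangle\le4r_j\|CP\|_F.$$

By (7), $\mu\|CP\|_F\le\|\mu CG^{-1}\|\sigma\le\Gamma\sigma$. So $\mu\le4\Gamma\sigma r_j$ in all cases. Together with (10), this yields

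$$G[P]=n+2j\mu\le(6n^3K\Gamma+8n^2\Gamma)\,\sigma r_j\le L\sigma r_j.$$

Now $P_j=P$ and $G_j=G/G[P]$ satisfy (8).

$3^0$. Let $i<j$. By (8) and the Cauchy–Schwarz inequality for the form $G_i[\cdot]$,

$$|\langle Y_i,P_i-P_j\rangle|=\frac{|\langle G_iP_i,P_i-P_j\rangle|}{s_i}\le\big(1+\sqrt{2\nu}\big)Lr_i\le2nLr_i.$$

Since $P_i-P_j=r_jY_j-r_iY_i$, we obtain

$$|\langle Y_i,Y_j\rangle|\le(2nL+1)\frac{r_i}{r_j}\le\frac{3nL}{\Lambda}=\frac3{4n^2}<\frac1\nu.$$

The Gram matrix of $Y_0,\dots,Y_\nu$ is therefore strictly diagonally dominant. This gives $\nu+1$ linearly independent elements of the $\nu$-dimensional space $\mathbb R^{n\times d}$, a contradiction. □

### 6.3. Proof of Proposition 2.3.

(i) Put $\bar r=1/(20n)$ and $r_0=\bar r(480n^7\Gamma)^{-n}$. Take an $r_0$-net of the unit sphere with at most $(3/r_0)^n$ points. Apply Proposition 2.2 to each point, with $d=1$ and $K=12n$. Every resulting radius is at least $r_0$, so the resulting vectors and radii form a test family of the stated size.

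(ii) The case $z=0$ is trivial. Otherwise set $y_1=z$. As long as $y_i\ne0$, choose $u_i\in U$ within distance $2r_i$ of $y_i/|y_i|$, where $r_i=r_{u_i}$. Then let $y_{i+1}$ be the component of $z$ orthogonal to $u_1,\dots,u_i$.

Each $u_i$ is within $1/(10n)$ of a unit vector orthogonal to its predecessors. So the Gram matrix of the $u_i$ differs from the identity by at most $1/(4n)$ in each entry. For up to $n$ vectors, its eigenvalues lie in $[3/4,5/4]$. The process thus stops after $k\le n$ steps, with $z=\sum_{i\le k}\lambda_iu_i$ and linearly independent $u_i$.

Put $T_i^2=\sum_{j\ge i}\lambda_j^2$. The eigenvalue bounds give

$$\tfrac34T_i^2\le|y_i|^2\le\tfrac54T_i^2.$$

Also $|y_{i+1}|\le\big|y_i-|y_i|u_i\big|\le2r_i|y_i|$. Hence $T_{i+1}\le2.6\,r_iT_i$. As $r_i\le1/40$, this implies $T_i\le1.01|\lambda_i|$. The tail $z_i=\sum_{j>i}\lambda_ju_j$ therefore satisfies

$$|z_i|\le\tfrac{\sqrt5}2\,T_{i+1}\le3r_i|\lambda_i|.$$

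For $H\in\mathcal P(U)$ we have $H[u_i]\ge0$ and $12r_i|Hu_i|\le H[u_i]$. Consequently,

$$H[z]=\sum_i\big(\lambda_i^2H[u_i]+2\lambda_i\langle Hu_i,z_i\rangle\big)\ge\sum_i\lambda_i^2\big(H[u_i]-6r_i|Hu_i|\big)\ge\frac12\sum_i\lambda_i^2H[u_i].$$

If $k<n$, complete the basis by vectors from $U$ with zero coefficients. □

### 6.4. Proof of Proposition 3.1.

(i) Take the basis that Proposition 2.3(ii) provides for $z=P\zeta$, and write $P=\sum_iu_if_i^T$. Then $\lambda_i=\langle f_i,\zeta\rangle$, so (5) gives

$$H[P\zeta]\ge\frac{\theta^2}2\sum_i|f_i|^2H[u_i].$$

It remains to note that $H[P]=\big\|\sum_iH^{1/2}u_if_i^T\big\|_F^2\le n\sum_i|f_i|^2H[u_i]$.

(ii) Normalize the vectors of $\mathcal L(P)$ to unit length. For each tuple $f_0,\dots,f_n$ of them, fix a linear dependence $\sum_i\alpha_if_i=0$ with $\max_i|\alpha_i|=1$. Draw $\eta_1,\dots,\eta_m$ independently and uniformly from $[-\beta,\beta]^n$.

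If the conclusion fails, there are a point $\eta$, distinct indices $j_0,\dots,j_n$, and a tuple $f_0,\dots,f_n$ with $|\langle f_i,\eta_{j_i}-\eta\rangle|<\theta$ for all $i$. The dependence eliminates $\eta$ and gives

$$\Big|\sum_i\alpha_i\langle f_i,\eta_{j_i}\rangle\Big|<(n+1)\theta.$$

The sum is a linear form in independent variables uniform on $[-\beta,\beta]$, and some coefficient has modulus at least $n^{-1/2}$. For fixed indices and a fixed tuple, the event thus has probability at most $(n+1)\sqrt n\,\theta/\beta$. There are at most $(mS)^{n+1}$ choices, so the total probability is less than one. □

### 6.5. Proof of Theorem 3.1.

$1^0$. *The step can be executed.* The sign of $\langle g_j,b\rangle=\langle\Phi(\bar x+B\eta_j),Pb\rangle$ costs one call for any $b$. With $O(1)n$ calls we find the signs of the coordinates of $g_j$ and a coordinate of largest modulus. Bisection on the ratios to this coordinate then gives $q_j$ in $O(1)n\ln n$ calls.

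There are $2n$ choices of a coordinate and a sign, and $m>2n\cdot n^2$. So the set $J$ exists. The convex hulls in (iv) lie in a common affine hyperplane. Any $n$ of them share a point $q_j$, because $|J|>n^2$. By Helly's theorem in dimension $n-1$, all of them share a point $q$. This point has a coordinate equal to $\pm1$, so $|q|\ge1$.

$2^0$. *The ball is preserved.* Let $\mathcal B$ be the ball of radius $\rho$ about $x_*$. It lies in the initial localizer. Assume that it lies in the current one, and take $y=\bar x+B\eta\in\mathcal B$, so that $|\eta|\le1$.

Let $j$ be an index for which $\zeta=\eta_j-\eta$ is generic, and put $x_j=\bar x+B\eta_j$. Since $|\zeta|<2$ and $\rho\le r$,

$$x_j-x_*=P\zeta+w,\qquad w=(B-P)\zeta+(y-x_*),\qquad|w|<3r.$$

Note that $P\ne0$, because $\|B\|_F>\delta\ge r$. For every $H\in\mathcal K$ and every $w'$ with $|w'|\le3r$, Proposition 3.1(i) and (4) give

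$$\langle H(P\zeta+w'),P\zeta\rangle\ge H[P\zeta]-6r\|HP\|_F\ge\Big(\frac{\theta^2}{2n}-\frac6K\Big)H[P]>0.\tag{11}$$

Taking $H=H_{x_j}$ and $w'=w$, we get

$$\langle g_j,\eta_j-\eta\rangle=\langle\Phi(x_j),P\zeta\rangle>0.\tag{12}$$

In particular $g_j\ne0$, and

$$\langle q_j,\eta\rangle\le\frac{\langle g_j,\eta_j\rangle}{\|g_j\|_\infty}+\beta\sqrt n\le2n\beta=\frac1{2n}.$$

This holds for all but at most $n$ indices $j$. By its choice, $q$ is a convex combination of vectors $q_j$ for which it holds. Hence $\langle q,\eta\rangle\le1/(2n)\le|q|/(2n)$, and $y$ lies in the next localizer.

$3^0$. *The number of calls.* By the shallow cut formula [2], the least ellipsoid containing $\{\eta:|\eta|\le1,\ \langle e_1,\eta\rangle\le\alpha\}$, where $0\le\alpha<1/n$, has volume

$$\Big(\frac{n^2(1-\alpha^2)}{n^2-1}\Big)^{(n-1)/2}\frac{n(1+\alpha)}{n+1}$$

times that of the unit ball. For $\alpha=1/(2n)$, this ratio is at most $\exp\{-1/(8(n+1))\}$. All localizers contain $\mathcal B$, so at most $8n(n+1)\ln(2/\rho)$ updates take place. At termination, $|\bar x-x_*|\le\|B\|\le\delta$.

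Finally, $\ln S\le O(1)n^3\ln(n\Gamma)$ and $\ln K\le O(1)n^4\ln(n\Gamma)$. Therefore

$$\ln(2/\rho)\le\ln(1/\delta)+O(1)n^6\ln(n\Gamma).$$

Each update costs $O(1)n^4\ln n$ calls, and the bound follows. □

### 6.6. Proof of Corollary 3.1.

Let $x_0$ be the minimizer of least norm. For $\mu>0$, let $x_\mu$ minimize $F(x)+\mu|x|^2/2$. Then $-\mu x_\mu\in\partial F(x_\mu)$, $|x_\mu|\le|x_0|\le1$, and $x_\mu\to x_0$ as $\mu\to0$.

We claim that the conclusion of Theorem 3.1 holds for $\Phi_\mu(x)=F'(x)+\mu x$, with $x_*=x_\mu$. Assumption (6) was used only to obtain (12), so it suffices to verify that inequality. At a query point $x$, write

$$\Phi_\mu(x)=g+\mu(x-x_\mu),\qquad g=F'(x)+\mu x_\mu.$$

Let $F_k\to F$ be the approximating functions. Their gradients converge graphically to $\partial F$ [12, Theorems 7.17 and 12.35]. So there are $x^k\to x$ and $y^k\to x_\mu$ with

$$\nabla F_k(x^k)-\nabla F_k(y^k)=H_k(x^k-y^k)\to g,\qquad H_k\in\mathcal K.$$

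The bound $|w|<3r$ is strict, so (11) applies to $x^k-y^k$ for large $k$. It gives $\langle g,P\zeta\rangle\ge0$. With $H=I$, (11) gives $\langle x-x_\mu,P\zeta\rangle>0$. This proves (12).

Now run Algorithm 3.1 on $F'$, replacing each zero answer to a query $(x,u,0)$ by the sign of $\langle x,u\rangle$. Any finite initial part of this run coincides with the run on $\Phi_\mu$ for all small $\mu$. The run therefore ends within the stated bound. Its output is within $\delta$ of $x_\mu$ for all small $\mu$, and hence within $\delta$ of $x_0$. □

### 6.7. Proof of Theorem 4.1.

Once its random seed is fixed, the algorithm is a ternary decision tree. It has at most $3^N$ outputs and fewer than $3^N$ possible queries. Fixing the Hessian and taking $x_*$ uniform in the unit ball gives $3^N\delta^n\ge2/3$.

$1^0$. For the other bound we may assume $\Gamma>1$. Fix $1<\gamma_0<\Gamma$, and choose $H,G\in\mathcal K$ such that $M_t=(H+tG)^{-1}H$ has $\|M_1\|>\gamma_0$. As $t\to0$ and $t\to\infty$, the matrix $M_t$ tends to $I$ and $0$, respectively. So $\|M_t\|$ attains a maximum $\gamma>\gamma_0$. After rescaling $G$, the maximum is attained at $t=1$.

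Choose unit vectors $w,w'$ with $\langle M_1w,w'\rangle=\gamma$. The function

$$p(t)=\frac{\det(H+tG)}{\det(H+G)}\,\langle M_tw,w'\rangle$$

is a polynomial of degree less than $n$. On $[1,1+1/n]$ the ratio of determinants lies in $[1,e]$, so $|p|\le e\gamma$. Markov's inequality gives $|p'|\le6n^3\gamma$ there. Thus, for $t\in T=[1,1+1/(12n^3)]$, we have $p(t)\ge\gamma/2$ and

$$|M_tw|\ge\gamma/6.\tag{13}$$

$2^0$. Draw $t$ uniformly from $T$ and, independently, $z$ uniformly from the ball of radius $1/2$ about the origin. Consider the two quadratics with Hessian $A=H+tG$ and minimizers

$$x_\pm=z\pm\frac{M_tw}{2|M_tw|}.$$

Both belong to $\mathcal F(\mathcal K)$, and $|x_+-x_-|=1$.

Fix a query $(x,u,\tau)$ with $u\ne0$. Since $AM_t=H$,

$$\langle A(x-x_\pm),u\rangle=\langle Au,x-z\rangle\mp\frac{\langle Hu,w\rangle}{2|M_tw|}.$$

By (13), the two answers can differ only if $|\langle Au,x-z\rangle-\tau|\le3|Hu|/\gamma$. Given $t$, this has probability at most $12\sqrt n\,|Hu|/(\gamma|Au|)$.

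It remains to control cancellation in $Au$. We have $|Au|\ge|t^{-1}Hu+Gu|$. If two values $t,t'\in T$ both give $|Au|\le\epsilon|Hu|$, then $|1/t-1/t'|\le2\epsilon$, and so $|t-t'|\le3\epsilon$. Hence $|Au|\le\epsilon|Hu|$ with probability at most $36n^3\epsilon$. Taking $\epsilon=\gamma^{-1/2}$, we see that a fixed query distinguishes the two quadratics with probability at most $48n^3\gamma^{-1/2}$.

$3^0$. Run the algorithm on both quadratics with the same seed. Both runs succeed with probability at least $1/3$. In that case the outputs differ, because $\delta\le1/4$. Some query of the tree then distinguishes the two functions, so

$$\tfrac13\le3^N\cdot48n^3\gamma^{-1/2}.$$

Letting $\gamma_0$ increase to $\Gamma$ proves the theorem.

To obtain the left side of (3), note that $3^N\ge\frac23\delta^{-n}$ gives $N\ln3\ge\frac n2\ln(1/\delta)$. In particular, $\ln(144n^3)\le O(1)N$, and so $\ln\Gamma\le O(1)N$. □

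### 6.8. Proof of Theorem 4.2.

The implication (b)$\Rightarrow$(a) is trivial. Theorem 4.1 gives (a)$\Rightarrow$(c), and Theorem 3.1 gives (c)$\Rightarrow$(b). Proposition 2.3 gives (c)$\Rightarrow$(e).

Assume (e). Write each of the finitely many generators of the polyhedral cone as a sum of positive semidefinite rank one matrices. This shows that $\mathcal K\subset\mathcal K_D$ for a finite $D$, so (c) holds by Proposition 2.1(ii). Moreover, for $H=\sum_aw_aaa^T$,

$$H[u]=\sum_aw_a\langle a,u\rangle^2\ge\epsilon_u\sum_aw_a|\langle a,u\rangle|\ge\epsilon_u|Hu|,$$

where $\epsilon_u$ is the least nonzero value of $|\langle a,u\rangle|$ over $a\in D$. This is (d).

Finally, assume (d), and let $\epsilon_u\in(0,1]$ now denote the infimum in (d). Put $r_u=\epsilon_u/(20n)$. By compactness, finitely many of the open balls with centers $u$ and radii $2r_u$ cover the sphere. They form a test family, and (e) follows from Proposition 2.3(ii). □

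### 6.9. Proof of Proposition 4.1.

We use a resisting oracle with nested intervals, as in [11].

$1^0$. Say that a $C^\infty$ function $f$ on $\mathbb R$ with $f''>0$ is *centered* on a segment $I$ if its restriction to $I$ is a parabola with vertex at the midpoint. For any segment $I'\subset\operatorname{int}I$, such a function can be changed inside $\operatorname{int}I$ so that it becomes centered on $I'$.

To see this, let $y'$ be the midpoint of $I'$. Choose $\alpha$ strictly between $\max_{I'}f$ and the common value of $f$ at the endpoints of $I$. For small $\epsilon>0$, the parabola $g(y)=\alpha+\epsilon(y-y')^2$ lies above $f$ on $I'$ and below $f$ near the endpoints of $I$. On $I$, replace $f$ by $\frac12[f+g+\psi(f-g)]$. Here $\psi$ is smooth and convex, and equals $|\cdot|$ outside a sufficiently small neighborhood of zero. The new second derivative is at least $\min(f'',g'')>0$.

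$2^0$. Let $A$ be a nonsingular matrix with rows $a_1,\dots,a_n\in D$. We use objectives $F(x)=\sum_if_i(\langle a_i,x\rangle)$. Put $h_t=\frac12(8n^2)^{-t}$. After $t$ calls we maintain a point $z_t$ such that, for each $i$:

- $f_i$ is centered on $I_{i,t}=\langle a_i,z_t\rangle+[-h_t,h_t]$;
- $\langle a_i,x\rangle\notin I_{i,t}$ for every point $x$ queried so far.

Start with $z_0=0$ and $f_i(y)=y^2$. When the next query $x$ arrives, draw $z$ uniformly from the ball of radius $h_t/2$ about $z_t$. The probability that $|\langle a_i,z-x\rangle|\le h_{t+1}$ for some $i$ is at most $4n^{3/2}h_{t+1}/h_t<1$. Choose $z_{t+1}$ outside this event.

Then $I_{i,t+1}\subset\operatorname{int}I_{i,t}$. Modify the $f_i$ as in $1^0$ and answer the query. The modification does not change $F$ near any earlier query point.

$3^0$. After $N$ calls we have $|z_N|\le1/2$. Let $v$ be a unit vector with $|Av|=1/\|A^{-1}\|$. If $2\delta|Av|<h_N$, one more modification can place the minimizer at either of the points $z_N\pm2\delta v$, without changing any answer. These points lie in the unit ball and are $4\delta$ apart, so the algorithm fails on one of the two objectives. Hence $h_N\le2\delta/\|A^{-1}\|$. Taking the supremum over $A$ and using Proposition 2.1(ii) completes the proof. □
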